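# Universal Consistency and Cube-Root Regret of Leave-One-Out Bandwidth Selection for Kernel Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The bandwidth of a kernel classifier is commonly chosen by minimizing the number of leave-one-out mistakes. Devroye, Györfi and Lugosi (1996) asked (i) whether the resulting rule is universally consistent and (ii) how it compares with the best bandwidth. We answer both questions for a class of kernels that includes the Gaussian, moving-window and Epanechnikov kernels. The distribution on $\mathbb R^d\times\{-1,1\}$ is arbitrary, and the minimization runs over all positive bandwidths. The rule is universally consistent. For these three kernels, its worst-case expected regret against the best deterministic bandwidth is $n^{-1/3}$, up to logarithmic factors. The main step is a one-sided bound: with high probability, the leave-one-out estimate is not substantially too small at any bandwidth. We also show that the two-sided bound, strong consistency, and a uniform comparison with the best bandwidth in hindsight can all fail.

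## 1 Introduction

Local voting is one of the basic methods of nonparametric classification. Given labeled observations $(X_1,Y_1),\dots,(X_n,Y_n)$, a kernel $K$ and a bandwidth $h>0$, the *kernel rule* predicts
$$
g_{n,h}(x)=\operatorname{sgn}\sum_{j=1}^nY_jK\Big(\frac{x-X_j}{h}\Big).\tag{1}
$$
For regular kernels, its error converges to the Bayes error under every distribution when $h\to0$ and $nh^d\to\infty$ (Devroye and Krzyżak, 1989). These conditions do not say which bandwidth to use on a given sample. A standard choice minimizes the *deleted*, or leave-one-out, estimate: the fraction of observations that are misclassified by the vote of the others.

The distribution-free theory of this choice is incomplete. For one fixed bandwidth, and under restrictions on the kernel, Devroye and Wagner (1979) bounded the mean squared error of the deleted estimate by $O(n^{-1/2})$. The resulting tail bound is too weak to cover all bandwidths at once. Exponential bounds hold for uniformly stable algorithms (Bousquet and Elisseeff, 2002; Bousquet et al., 2020), but a vote is not uniformly stable under the zero–one loss. Results on cross-validation under squared loss (Härdle and Marron, 1985; Györfi et al., 2002, Chapter 8; Azadkia, 2019) concern a criterion that is continuous in the vote. Hall and Kang (2005) study bandwidth choice for classification under smoothness assumptions. Data splitting has distribution-free guarantees, but only for a rule trained on part of the sample.

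Two features make the deleted estimate hard to analyze:

1. One observation can change a constant fraction of the deleted predictions when many votes are nearly tied.
2. The minimization inspects a continuum of bandwidths, including those at which such ties occur.

Devroye, Györfi and Lugosi (1996, Chapter 25) posed the following questions, which to our knowledge have remained open:

> *Is the kernel rule that minimizes the deleted estimate universally consistent, and how does its error compare with that of the best bandwidth?*

We prove that ties can cause large errors in only one direction (Theorem 1). Consistency follows, and the lower and upper bounds of Theorems 2 and 3 identify the regret.

### 1.1 Contributions

Write $L_n(h)$ for the conditional error of (1), $\widehat L_n(h)$ for the deleted estimate, and $H$ for any minimizer of $\widehat L_n$. For the Gaussian, moving-window and Epanechnikov kernels, the results are as follows.

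- **Uniform one-sided bound.** With probability at least $1-n^{-2}$,
$$\sup_{h>0}\{L_n(h)-\widehat L_n(h)\}\lesssim n^{-1/3}(\log n)^{d+1}.$$

- **Universal consistency.** Under every distribution, $\mathbb EL_n(H)$ converges to the Bayes error. This also holds for kernels with a cusp, such as the Laplace and triangular kernels.

- **Cube-root regret.** However ties between minimizers are broken,
$$n^{-1/3}\lesssim\sup_P\Big\{\mathbb EL_n(H)-\inf_{h>0}\mathbb EL_n(h)\Big\}\lesssim n^{-1/3}(\log n)^{d+1}.$$

- **Limits of the guarantees.** For compactly supported kernels, almost sure convergence fails on a distribution with three atoms. For the Gaussian kernel, the worst-case regret against $\inf_hL_n(h)$ does not tend to zero.

## 2 Main Results

This section fixes the model and states the bounds. Appendix A lists the cited tools, and Appendix B proves the localization lemmas. Appendices C–F contain the remaining proofs.

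### 2.1 Statistical Model

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent with an arbitrary law $P$ on $\mathbb R^d\times\{-1,1\}$. Let $L^*$ be the Bayes error. Fix a norm on $\mathbb R^d$ and a kernel $K(x)=\kappa(\|x\|)$, and put $K_h(x,x')=K((x-x')/h)$. We assume the following throughout, for some constants $A,b\ge1$.

**(K1) Decay.** The profile $\kappa:[0,\infty)\to[0,1]$ is nonincreasing, $\kappa(0)=1$, and $\kappa(r+b)\le\kappa(r)/2$ for all $r\ge0$.

**(K2) Order $\alpha$ at the origin.** Either $K$ is real-analytic near the origin, and we set $\alpha=\infty$, or there are $\alpha\in(0,\infty)$ and a polynomial $Q$ with $|K(x)-Q(x)|\le A\|x\|^\alpha$ for $\|x\|\le1$.

**(K3) Polynomial complexity.** For all $m\ge1$, $a_j\in\mathbb R$ and $r_j\ge0$, the half-line $(0,\infty)$ splits into at most $Am^A$ intervals on each of which $h\mapsto\sum_{j\le m}a_j\kappa(r_j/h)$ is everywhere positive, everywhere negative or identically zero. Single points count as intervals.

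Condition (K3) is a version of the kernel complexity that Devroye et al. (1996, Chapter 25) use for data splitting. It holds for $e^{-r^2}$ and $e^{-r}$, since a nonzero combination of $m$ real exponentials has fewer than $m$ zeros. It holds for polynomials truncated to $[0,1]$, since between consecutive $r_j$ the sum is a polynomial of bounded degree in $1/h$.

With the Euclidean norm, the Gaussian profile $e^{-r^2}$, the window $\mathbf 1\{r\le1\}$ and the Epanechnikov profile $(1-r^2)_+$ therefore satisfy the assumptions with $\alpha=\infty$. The Laplace and triangular profiles satisfy them with $\alpha=1$. Define
$$
\theta:=\frac1{3+2d/\alpha},\qquad \psi_n:=n^{-\theta}(\log n)^{d+1},
$$
so that $\theta=1/3$ when $\alpha=\infty$. Constants depend only on $d$, the norm and the kernel.

### 2.2 Deleted Estimate and Regret

Set $\operatorname{sgn}t=1$ for $t>0$ and $\operatorname{sgn}t=-1$ otherwise. Define
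$$
L_n(h):=\mathbb P\{g_{n,h}(X)\ne Y\mid (X_j,Y_j)_{j\le n}\},
$$
$$
\widehat L_n(h):=\frac1n\sum_{i=1}^n\mathbf 1\Big\{\operatorname{sgn}\sum_{j\ne i}Y_jK_h(X_i,X_j)\ne Y_i\Big\}.
$$
Since $\widehat L_n$ takes finitely many values, it attains its minimum on $(0,\infty)$. Let $H=H_n$ be any measurable choice of a minimizer. Its regret is
$$
\mathcal R_n(P):=\mathbb EL_n(H)-\inf_{h>0}\mathbb EL_n(h).
$$
The competing bandwidth may depend on both $P$ and $n$.

### 2.3 Uniform One-Sided Bound

**Theorem 1 (Uniform bound on optimism).** *There is $C<\infty$ such that, for every $P$ and $n\ge2$,*
$$
\mathbb P\Big\{\sup_{h>0}\big[L_n(h)-\widehat L_n(h)\big]>C\psi_n\Big\}\le n^{-2}.
$$

The proof separates dense and sparse regions. An observation that is correctly classified after deletion has margin at least one in the full vote. On a tight cluster of $\rho$ points, this margin lets us replace the cluster's own contribution by a polynomial. The optimism per point is then about $\rho^{-1/2}$. Outside the clusters, each observation affects few votes, which gives an error of about $\rho^{-1/2}+\rho^{1/4}n^{-1/2}+\rho/n$ when $\alpha=\infty$. These terms balance at $\rho=n^{2/3}$.

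### 2.4 Regret Lower Bound

**Theorem 2 (Regret lower bound).** *There is $c>0$ such that, for all sufficiently large $n$, some finitely supported $P$ satisfies*
$$\mathcal R_n(P)\ge cn^{-1/3}$$
*for every choice of the minimizer $H$.*

The construction uses the classical observation that the deleted estimate of a tied majority vote equals one (see Devroye et al., 1996, Chapter 24; Kearns and Ron, 1999). Among about $n^{1/3}$ atoms with purely random labels, one is tied with constant probability. The minimizer then oversmooths in order to break the tie.

### 2.5 Regret Upper Bound and Consistency

**Theorem 3 (Regret upper bound and universal consistency).** *For $n\ge2$,*
$$\sup_P\mathcal R_n(P)\lesssim\psi_n.$$
*Moreover, $\mathbb EL_n(H_n)\to L^*$ for every $P$.*

When $\alpha=\infty$, Theorems 2 and 3 determine the worst-case regret up to the factor $(\log n)^{d+1}$.

*Remark (A single bandwidth).* The proof also gives $\mathbb E|\widehat L_n(h)-L_n(h)|\lesssim\psi_n$ for every fixed $h$. For $\alpha=\infty$, this improves the rate $n^{-1/4}$ implied by the bound of Devroye and Wagner (1979).

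### 2.6 Limits of the Guarantees

**Proposition 4.** *The following hold for every choice of minimizers.*

*(a) If $K$ has compact support, there is a fixed $P$, with $X$ taking three values, such that $\limsup_nL_n(H_n)\ge L^*+1/13$ almost surely.*

*(b) For the Gaussian kernel there are distributions $P_n$ such that, for all large $n$,*
$$\mathbb E\Big[L_n(H)-\inf_{h>0}L_n(h)\Big]\ge\frac1{50}.$$
*Under $P_n$, with probability tending to one, $\sup_h[\widehat L_n(h)-L_n(h)]\ge1/2$.*

Thus the infimum in the regret cannot be moved inside the expectation, and Theorem 1 has no two-sided version.

## 3 Conclusion

Minimizing the number of leave-one-out mistakes over all bandwidths gives a universally consistent kernel classifier. For the kernels in our class that are analytic at the origin, the worst-case price of selection is $n^{-1/3}$ up to logarithms. Tied votes produce both this rate and the failure of strong consistency.

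We have not determined the logarithmic factor, and our upper and lower exponents differ when $\alpha<\infty$. Kernels with polynomial tails, such as the Cauchy kernel, violate (K1) and are not covered.

# Appendix

## A Preliminaries

### A.1 Notation

We write $a\lesssim a'$ when $a\le Ca'$ for a constant as in Section 2.1. The variables $\varepsilon_i$ are independent uniform signs, and $\xi_i=(1+\varepsilon_i)/2$. For an index set $B$, we write $\varepsilon_B=(\varepsilon_i)_{i\in B}$. Indexed points may coincide and are counted with multiplicity. The errors are jointly Borel in $h$ and the sample, so their suprema over $h$ are universally measurable.

### A.2 Cited Tools

Besides the inequalities of Hoeffding, McDiarmid and Efron–Stein, we use five known facts.

**(F1)** (Erdős, 1945.) If $|a_1|,\dots,|a_\rho|\ge\tau>0$, then $\sum_j\xi_ja_j$ lies in any given half-open interval of length $\tau$ with probability at most $\rho^{-1/2}$.

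**(F2)** (Rogozin, 1961.) Let $\mathcal Q(W,\lambda)=\sup_a\mathbb P\{a\le W\le a+\lambda\}$. For i.i.d. $W_1,\dots,W_m$ and an absolute constant $C$,
$$\mathcal Q\Big(\sum_jW_j,\lambda\Big)\le C\{m(1-\mathcal Q(W_1,\lambda))\}^{-1/2}.$$

**(F3)** (Finner, 1992.) Let $F_i\ge0$ be functions of independent variables, each variable entering at most $\Delta$ of them. Then $\mathbb E\prod_iF_i\le\prod_i(\mathbb EF_i^\Delta)^{1/\Delta}$.

For such a family $f_i$ with values in $[0,1]$, take $F_i=e^{f_i/\Delta}$ and use $e^{f_i}\le1+2f_i$. Markov's inequality gives
$$
\mathbb P\Big\{\sum_if_i>2\sum_i\mathbb Ef_i+\Delta t\Big\}\le e^{-t}.\tag{2}
$$

**(F4)** (Dudley, 1978, with Sauer's lemma.) As $f$ ranges over a vector space of dimension at most $v$ of functions on a set of size $\rho$, there are at most $(\rho+1)^v$ different sets $\{f>0\}$.

**(F5)** (Devroye and Krzyżak, 1989; Devroye et al., 1996, Theorem 10.1.) Suppose that $K\ge0$ is bounded away from zero on a ball $S$ centered at the origin, and that $\int\sup_{y\in x+S}K(y)\,dx<\infty$. If $h_n\to0$ and $nh_n^d\to\infty$, then $\mathbb EL_n(h_n)\to L^*$ for every $P$.

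## B Local Geometry and Local Sums

By the usual volume argument, a ball of radius $R$ is covered by at most $(1+4R/s)^d$ sets of diameter at most $s$. The first two lemmas adapt the cone argument of Stone (1977).

**Lemma B.1.** *The space $\mathbb R^d$ can be partitioned into at most $9^d$ classes such that, whenever $u,v$ lie in one class and $\|v\|\le\|u\|$,*
$$\|u-v\|\le\|u\|-\|v\|/2.$$

*Proof.* Partition the unit sphere into at most $9^d$ sets of diameter at most $1/2$, and classify vectors by direction. Put the origin in any class. For $v\ne0$, let $e,e'$ be the directions of $u,v$. The claim follows from
$$u-v=(\|u\|-\|v\|)e+\|v\|(e-e').\qquad\square$$

**Lemma B.2.** *Let $(x_i)_{i\in I}$ be more than $\rho$ points, no $\rho$ of which have diameter at most $s$. Let $r_i$ be the $\rho$-th smallest of the distances $\|x_i-x_j\|$, $j\in I\setminus\{i\}$. For $R>0$, put*
$$D_i:=\{j\in I\setminus\{i\}:\|x_i-x_j\|\le r_i+R\}.$$
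*Then each $j$ belongs to at most $\rho\{(1+8R/s)^d+9^d\}$ of the sets $D_i$.*

*Proof.* Fix $j$. By the covering bound, at most $\rho(1+8R/s)^d$ indices $i$ satisfy $\|x_i-x_j\|\le2R$.

Split the other indices $i$ with $j\in D_i$ according to the class of $x_i-x_j$ in Lemma B.1. In one class, let $i$ be an index farthest from $x_j$. Every other index $i'$ of that class satisfies
$$\|x_i-x_{i'}\|\le\|x_i-x_j\|-\|x_{i'}-x_j\|/2<r_i.$$
There are at most $\rho-1$ such $i'$, so the class has at most $\rho$ members. $\square$

The next lemma combines the dyadic telescoping of Bousquet et al. (2020) with a graph coloring. This lets us use average influences in place of uniform stability.

**Lemma B.3.** *Let $|I|\le N$. For $i\in I$, let $u_i\in\{0,1\}$ be a function of $\varepsilon_{D_i}$, where $D_i\subset I\setminus\{i\}$. Suppose that each $u_i$ is nondecreasing or nonincreasing in each coordinate, and that each $j$ lies in at most $\Delta$ of the sets $D_i$, for an integer $\Delta\ge1$. Then, with probability at least $1-12\Delta e^{-t}$,*
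$$
\sum_{i\in I}\varepsilon_iu_i\le C\big\{\log(2\Delta)\sqrt{tN}\,\Delta^{1/4}+t\Delta\big\},
$$
*where $C$ is an absolute constant.*

*Proof.* Let $\iota_{ij}$ be the probability that flipping $\varepsilon_j$ changes $u_i$. Monotonicity gives $\iota_{ij}=2|\mathbb E\varepsilon_ju_i|$. By Bessel's inequality, $\sum_j\iota_{ij}^2\le4\operatorname{Var}u_i\le1$. At most $N\Delta$ of the $\iota_{ij}$ are nonzero, so Cauchy–Schwarz yields
$$\sum_{i,j}\iota_{ij}\le N\sqrt\Delta.\tag{3}$$

Join $i$ and $j$ when $j\in D_i$ or $i\in D_j$. Any $m$ vertices span at most $m\Delta$ edges, so every subgraph has a vertex of degree at most $2\Delta$. The graph therefore has a proper coloring with $2^s$ available colors, where $2\Delta<2^s\le4\Delta$.

Label the colors bijectively by binary strings of length $s$. For $0\le k\le s$, partition $I$ into at most $2^k$ blocks according to the first $k$ bits, and let $B_k(i)$ be the block containing $i$. Put
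$$\Sigma_k:=\sum_i\sum_{j\in B_{k-1}(i)}\iota_{ij},\qquad1\le k\le s.$$
Under a uniformly random labeling, two distinct colors share their first $k-1$ bits with probability at most $2^{1-k}$. By (3) and Jensen's inequality, we may fix a labeling with
$$\sum_{k=1}^s\sqrt{2^k\Sigma_k}\le s\sqrt{2N}\,\Delta^{1/4}.\tag{4}$$

Define
$$g_{i,k}:=\mathbb E[u_i\mid\varepsilon_{I\setminus B_k(i)}],\qquad f_{i,k}:=g_{i,k}-g_{i,k-1}.$$
Then $g_{i,0}=\mathbb Eu_i$, and $g_{i,s}=u_i$ because the coloring is proper. The function $f_{i,k}$ takes values in $[-1,1]$ and depends only on $\varepsilon_{D_i\setminus B_k(i)}$. The Jensen and Efron–Stein inequalities give
$$\mathbb Ef_{i,k}^2\le\mathbb E(u_i-g_{i,k-1})^2\le\sum_{j\in B_{k-1}(i)}\iota_{ij}.$$

Each of the following inequalities fails with probability at most $e^{-t}$:

- $\sum_i\varepsilon_ig_{i,0}\le\sqrt{2tN}$, by Hoeffding's inequality.
- For each $k$, $\sum_if_{i,k}^2\le2\Sigma_k+\Delta t$, by (2).
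- For each block $B$ of level $k\ge1$, $\sum_{i\in B}\varepsilon_if_{i,k}\le(2t\sum_{i\in B}f_{i,k}^2)^{1/2}$, by Hoeffding's inequality given $\varepsilon_{I\setminus B}$.

There are at most $12\Delta$ inequalities in this list. When all hold, Cauchy–Schwarz over the blocks of each level gives
$$
\sum_i\varepsilon_iu_i\le\sqrt{2tN}+\sum_{k=1}^s\sqrt{2t\,2^k(2\Sigma_k+\Delta t)}.
$$
The claim follows from (4) and $\sum_{k\le s}2^{k/2}\le7\sqrt\Delta$. $\square$

## C Proof of Theorem 1

Fix $N\ge4$ labeled points $(x_i,y_i)$. Put $K_{ij}(h)=K_h(x_i,x_j)$ and
$$
V_i(h):=\sum_{j\ne i}\xi_jy_jK_{ij}(h),\qquad c_i(h):=\mathbf 1\{\operatorname{sgn}V_i(h)=y_i\}.
$$
Thus $c_i(h)$ indicates that point $i$ is correctly classified by the other selected points. We first bound $\sup_h\sum_i\varepsilon_ic_i(h)$ and then symmetrize.

### C.1 Bandwidth Intervals and Clusters

Set $\ell=\lceil\log_2N\rceil$ and $\rho=\lceil N^{2\theta}\rceil$. There are $\delta\in(0,1]$ and a polynomial $Q$ of degree $k\lesssim\ell$ such that
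$$
\sup_{\|x\|\le\delta}|K(x)-Q(x)|\le\frac1{8\rho},\qquad \rho\delta^{-d}\lesssim N^{1-\theta}.\tag{5}
$$
For $\alpha<\infty$, take $Q$ from (K2) and $\delta=(8A\rho)^{-1/\alpha}$, and note that $2\theta(1+d/\alpha)=1-\theta$. For $\alpha=\infty$, take a fixed small $\delta$ and a Taylor polynomial, whose error on this ball is $O(2^{-k})$.

Consider, for all indices $i,j,m$, the functions
$$
\mathbf 1\{\|x_i-x_j\|\le\delta h\},\qquad\lfloor8NK_{ij}(h)\rfloor,\qquad\mathbf 1\{\|x_i-x_j\|\le\|x_i-x_m\|+b\ell h\}.\tag{6}
$$
They are integer-valued and nondecreasing in $h$, and their total lies in $[0,10N^3]$. Hence $(0,\infty)$ splits into at most $11N^3$ intervals on which all of them are constant.

Fix one such interval $J$. As long as possible, remove from $\{1,\dots,N\}$ a set of exactly $\rho$ indices whose points have diameter at most $\delta h$. Call the removed sets *clusters*, and let $I$ be the set of remaining indices. By (6), one such decomposition serves every $h\in J$. It does not depend on the signs.

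### C.2 Auxiliary Lemmas

The bound for a cluster is a margin argument in the spirit of Bartlett (1998). The margin is supplied by the deleted observation's own vote.

**Lemma C.1.** *For each cluster $B$ and $t>0$, with probability at least $1-e^{-t}$,*
$$\sup_{h\in J}\sum_{i\in B}\varepsilon_ic_i(h)\lesssim\sqrt{\rho(\ell^{d+1}+t)}.$$

*Proof.* Fix $h_0\in J$ and condition on the signs outside $B$. Define
$$
f(x):=\sum_{j\notin B}\xi_jy_jK_{h_0}(x,x_j),\qquad q(x):=\sum_{j\in B}\xi_jy_jQ\Big(\frac{x-x_j}{h_0}\Big).
$$
The function $f$ is now fixed, and $q$ is a random polynomial of degree at most $k$. Since $K_{ii}=1$, (5) and (6) give, for $i\in B$ and $h\in J$,
$$
\big|y_iV_i(h)+\xi_i-y_i(f+q)(x_i)\big|\le\tfrac18+\tfrac18=\tfrac14.\tag{7}
$$
Let $u_i=\mathbf 1\{y_i(f+q)(x_i)>1/2\}$.

If $\varepsilon_i=1$ and $c_i(h)=1$, then $y_iV_i(h)+\xi_i\ge1$, so $u_i=1$ by (7). If $\varepsilon_i=-1$ and $u_i=1$, then $y_iV_i(h)>1/4$, so $c_i(h)=1$. It follows that
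$$\varepsilon_ic_i(h)\le\varepsilon_iu_i\qquad(i\in B,\ h\in J).$$

As $q$ ranges over all polynomials of degree at most $k$, the functions $i\mapsto y_i(f+q)(x_i)-1/2$ lie in a fixed vector space of dimension at most $v=(k+1)^d+1$. By (F4), $(u_i)_{i\in B}$ belongs to a set of at most $(\rho+1)^v$ vectors that does not depend on $\varepsilon_B$. Hoeffding's inequality and a union bound give
$$\sum_{i\in B}\varepsilon_iu_i\le\sqrt{2\rho\{v\log(\rho+1)+t\}}$$
with probability at least $1-e^{-t}$. $\square$

For the remaining points, set
$$
\Delta:=\min\Big\{N,\big\lceil\rho\{(1+8b\ell/\delta)^d+9^d\}\big\rceil\Big\}\lesssim N^{1-\theta}\ell^d.\tag{8}
$$

**Lemma C.2.** *There is a constant $C_1$ such that, for $t\ge1$, with probability at least $1-N^{C_1}e^{-t}$,*
$$\sup_{h\in J}\sum_{i\in I}\varepsilon_ic_i(h)\lesssim N\rho^{-1/2}+\ell\sqrt{tN}\,\Delta^{1/4}+t\Delta.$$

*Proof.* If $|I|\le\rho$, the sum is at most $\rho\le\Delta$. Otherwise, condition on the signs outside $I$. Define $r_i$ and $D_i$ as in Lemma B.2, with $s=\delta h$ and $R=b\ell h$. By (6), the sets $D_i$ are the same for all $h\in J$. Each index lies in at most $\Delta$ of them.

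*Truncation.* For $i\in I$, put
$$\tau_i(h):=\kappa(r_i/h),\qquad T_i(h):=\sum_{j\in D_i\cup I^c}\xi_jy_jK_{ij}(h).$$
If $j\in I\setminus(D_i\cup\{i\})$, then (K1) gives $K_{ij}(h)\le\kappa(r_i/h+b\ell)\le\tau_i(h)/N$. Hence $|V_i(h)-T_i(h)|\le\tau_i(h)$. Define
$$
u_i(h):=\mathbf 1\{\operatorname{sgn}T_i(h)=y_i\},\qquad w_i(h):=\mathbf 1\{-\tau_i(h)<T_i(h)\le\tau_i(h)\}.
$$
Both are functions of $\varepsilon_{D_i}$, and
$$|c_i(h)-u_i(h)|\le w_i(h),\qquad\mathbb Ew_i(h)\le2\rho^{-1/2}.\tag{9}$$
The second bound is trivial if $\tau_i(h)=0$. Otherwise, $D_i$ contains $\rho$ indices with $K_{ij}(h)\ge\tau_i(h)$. Apply (F1) to these indices, conditionally on the other signs.

*Discretization.* For each value of $\varepsilon_I$, apply (K3) to $T_i$, $T_i-\tau_i$ and $T_i+\tau_i$ for every $i$. This gives at most $\beta=3AN^{A+1}$ breakpoints, such that all $u_i$ and $w_i$ are constant on any subinterval of $J$ containing no breakpoint.

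Let $\nu(E)$ be the expected number of breakpoints in $E\subset J$. This is a finitely supported measure of mass at most $\beta$. Scan its atoms from left to right, and cut at an atom whenever the mass accumulated since the previous cut, including that atom, exceeds $1/N$. This partitions $J$ into at most $2N\beta+1$ pieces. Each piece is a cut point or an interval of $\nu$-mass at most $1/N$. The partition does not depend on $\varepsilon_I$.

*Concentration.* Fix a piece $J'$ and a point $h'\in J'$. Let $w_i'$ indicate that either $w_i(h')=1$ or the pair $(u_i,w_i)$ is not constant on $J'$. Then $w_i'$ depends only on $\varepsilon_{D_i}$, and
$$\mathbb Ew_i'\le2\rho^{-1/2}+1/N\le3\rho^{-1/2}.$$
By (9),
$$\sup_{h\in J'}\sum_{i\in I}\varepsilon_ic_i(h)\le\sum_{i\in I}\varepsilon_iu_i(h')+\sum_{i\in I}w_i'.$$
Each $u_i(h')$ is a linear threshold function of the signs, so Lemma B.3 applies to the first sum. By (2), the second sum is at most $6N\rho^{-1/2}+\Delta t$ with probability at least $1-e^{-t}$. The total failure probability over all pieces is at most $(2N\beta+1)(12\Delta+1)e^{-t}\le N^{C_1}e^{-t}$. $\square$

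### C.3 Main Proof of Theorem 1

*Proof.* Take $t$ to be a sufficiently large constant multiple of $\ell$. Apply Lemmas C.1 and C.2 to every interval $J$ and to each of its at most $N/\rho$ clusters. With probability at least $1-N^{-3}$,
$$
\sup_{h>0}\sum_{i=1}^N\varepsilon_ic_i(h)\lesssim N\rho^{-1/2}\ell^{(d+1)/2}+\ell^{3/2}N^{1/2}\Delta^{1/4}+\ell\Delta\lesssim N^{1-\theta}\ell^{d+1}.\tag{10}
$$
The last step uses (8) and $\frac12+\frac{1-\theta}4\le1-\theta$, which holds because $\theta\le1/3$. The constants do not depend on the points.

Now let $N=2n$. Choose $a=C_2\psi_n$, with $C_2$ large enough that $na$ exceeds the bound in (10) and $na^2\ge1$. Let $L_n'(h)$ be the empirical error of $g_{n,h}$ on observations $n+1,\dots,2n$. Given the first $n$ observations and any $h$, Chebyshev's inequality gives $L'_n(h)\ge L_n(h)-a$ with probability at least $1/2$. Therefore
$$
\mathbb P\Big\{\sup_h[L_n(h)-\widehat L_n(h)]>2a\Big\}\le2\,\mathbb P\Big\{\sup_h[L_n'(h)-\widehat L_n(h)]>a\Big\}.\tag{11}
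$$

By exchangeability, we may draw the $N$ points first and then choose the training set uniformly among the subsets of size $n$. This is the law of $\{i:\varepsilon_i=1\}$ given $\sum_i\varepsilon_i=0$, an event of probability at least $1/(N+1)$. On that event,
$$n[L_n'(h)-\widehat L_n(h)]=\sum_{i=1}^N\varepsilon_ic_i(h).$$
By (10), the right side of (11) is at most $2(N+1)N^{-3}\le n^{-2}$. $\square$

## D Proof of Theorem 2

### D.1 A Distribution with Tied Atoms

By (K2), $\kappa$ is continuous at zero, so we can choose $h_1$ with $\kappa(1/h_1)\ge3/4$. By (K1), choose $\Lambda\ge1$ with $n\kappa(\Lambda/h_1)<1$. Fix a unit vector $e$ and an integer $M\ge1$, and put $w=1/(8M+5)$. Let $P$ consist of:

- an atom at $0$ with mass $w$ and label $-1$;
- an atom at $-e$ with mass $4w$ and label $+1$;
- *noise atoms* at $m\Lambda e$, $1\le m\le M$, each with mass $8w$ and uniformly random labels.

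Write $N_-$, $N_+$ and $N_m$ for the respective sample counts. Let $S_m$ be the sum of the labels at the $m$-th noise atom, and put $S=\sum_m|S_m|$. Let $\mathcal E_n$ be the event that every count is within 10% of its mean, that $S\le nw$, and that $S_{m_0}=0$ for some $m_0$.

**Lemma D.1.** *If $nw\ge2$, then on $\mathcal E_n$ every minimizer satisfies $L_n(H)\ge L^*+w$.*

*Proof.* Let $h\le h_1$. At a noise atom, observations from other atoms contribute less than one to the vote in absolute value. Every observation with the minority label at its atom is therefore misclassified after deletion. So is every observation at the tied atom $m_0$. Hence
$$n\widehat L_n(h)\ge\tfrac12\sum_mN_m-\tfrac12S+\tfrac12N_{m_0}.$$

The sum of all labels is at least $N_+-N_--S\ge1.5nw\ge3$. For sufficiently large $h'$, all deleted votes are thus positive, and
$$n\widehat L_n(h')\le\tfrac12\sum_mN_m+\tfrac12S+N_-.$$
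The first bound exceeds the second by
$$\tfrac12N_{m_0}-S-N_-\ge(3.6-1-1.1)nw>0.$$
Consequently $H>h_1$. The vote of $g_{n,H}$ at the origin is then at least
$$\tfrac34N_+-N_--S\ge(2.7-1.1-1)nw>0,$$
so the origin is misclassified. $\square$

### D.2 Main Proof of Theorem 2

*Proof.* Take $M=\lfloor n^{1/3}/10\rfloor$, with $n$ large enough that $M\ge2$. Then $nw\ge\frac23n^{2/3}$. By Chebyshev's inequality and a union bound, all counts are within 10% of their means with probability tending to one. Moreover,
$$\mathbb ES\le M\sqrt{8nw}\le\sqrt{Mn}\le\tfrac13n^{2/3}.$$
Changing one observation changes $S$ by at most two, so McDiarmid's inequality gives $\mathbb P\{S>nw\}\le e^{-n^{1/3}/18}$.

Each $N_m$ is even with probability $\{1+(1-16w)^n\}/2\ge1/2$. Hence at least $M/4$ of these counts are even with probability at least $1/3$.

Given the counts, the $S_m$ are independent. A positive even count $N_m\le1.1n/M$ produces a tie with probability
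$$\binom{N_m}{N_m/2}2^{-N_m}\ge(2N_m)^{-1/2}\ge\sqrt{M/(3n)}.$$
It follows that, for large $n$,
$$
\mathbb P(\mathcal E_n)\ge\frac13\Big\{1-\exp\Big(-\frac{M^{3/2}}{4\sqrt{3n}}\Big)\Big\}-o(1)\ge c_1>0.
$$
Since $L_n(H)\ge L^*$ always, Lemma D.1 gives $\mathbb EL_n(H)\ge L^*+c_1w$.

Finally, choose $h_0$ with $n\kappa(1/h_0)<1$. The rule $g_{n,h_0}$ is correct at each of the atoms $0$ and $-e$ whenever that atom has been observed. Every prediction is optimal at a noise atom. Thus $\mathbb EL_n(h_0)\le L^*+2e^{-nw}$, and
$$\mathcal R_n(P)\ge c_1w-2e^{-nw}\ge cn^{-1/3}.\qquad\square$$

## E Proof of Theorem 3

### E.1 The Effect of One Observation

The deleted estimate has mean $\mathbb EL_{n-1}(h)$. The next lemma compares this with the error at sample size $n$.

**Lemma E.1.** *For every $P$, $h>0$ and $n\ge2$,*
$$\mathbb EL_{n-1}(h)-\mathbb EL_n(h)\lesssim n^{-1/3}\log n.$$

*Proof.* The difference is at most the probability of
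$$\mathcal A:=\{g_{n-1,h}(X)\ne Y,\ g_{n,h}(X)=Y\}.$$
Put $W_j=YY_jK_h(X,X_j)$. On $\mathcal A$ we have $W_n>0$ and $\sum_{j<n}W_j\in[-W_n,0]$. Let $y^*$ be a most probable label, and put $\pi=\mathbb P\{Y\ne y^*\}$.

*Case $\pi\ge n^{-1/3}$.* Condition on $(X,Y)$ and put $G(w)=\mathbb P\{W_1\ge w\}$. For $w>0$, an interval of length $w/2$ misses $[w,\infty)$ or $(-\infty,0]$. Thus $1-\mathcal Q(W_1,w/2)\ge\min\{G(w),\pi\}$. By (F2),
$$\mathbb P\Big\{\sum_{j<n}W_j\in[-w,0]\Big\}\lesssim n^{-1/2}\{G(w)^{-1/2}+\pi^{-1/2}\}.$$
Since $\mathbb P\{G(W_n)\le u\}\le u$, we have $\mathbb EG(W_n)^{-1/2}\le2$. Hence $\mathbb P(\mathcal A)\lesssim(n\pi)^{-1/2}\le n^{-1/3}$.

*Case $\pi<n^{-1/3}$.* Put $(X_0,Y_0)=(X,Y)$. For distinct $i,j\in\{0,\dots,n-1\}$, let
$$\omega_{ij}:=\frac{K_h(X_i,X_j)}{\sum_{0\le m<n,\ m\ne i}K_h(X_i,X_m)},\qquad 0/0:=0.$$
Fix $j$. Split the other points into the classes of Lemma B.1 around $X_j$, and order each class by distance from $X_j$. If $X_i$ is the $m$-th point of its class, its $m-1$ predecessors are at least as close to it as $X_j$ is. So $\omega_{ij}\le1/m$, and
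$$\sum_{i\ne j}\omega_{ij}\le9^d(1+\log n).$$
By exchangeability,
$$\mathbb E\sum_{j=1}^{n-1}\omega_{0j}\mathbf 1\{Y_j\ne y^*\}\le9^d(1+\log n)\pi.\tag{12}$$

On $\mathcal A$, one of three things happens: $Y\ne y^*$; or $X_n$ is the only observation with positive weight at $X$; or the sum in (12) is at least $1/2$. Therefore
$$\mathbb P(\mathcal A)\le\pi+\frac1n+2\cdot9^d(1+\log n)\pi\lesssim n^{-1/3}\log n.\qquad\square$$

### E.2 Main Proof of Theorem 3

*Proof.* Theorem 1 gives $\mathbb E\sup_h[L_n(h)-\widehat L_n(h)]_+\lesssim\psi_n$. For every fixed $h$, the minimality of $H$ and Lemma E.1 imply
$$
\begin{aligned}
\mathbb EL_n(H)&\le\mathbb E\widehat L_n(H)+C\psi_n\le\mathbb E\widehat L_n(h)+C\psi_n\\
&=\mathbb EL_{n-1}(h)+C\psi_n\le\mathbb EL_n(h)+C'\psi_n.
\end{aligned}
$$
This proves the regret bound.

By (K2), $K\ge1/2$ near the origin, and by (K1), $K(x)\le2^{1-\|x\|/b}$. Hence (F5) applies. Taking $h=n^{-1/(2d)}$ above shows that $\mathbb EL_n(H_n)\to L^*$.

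The remark following the theorem is obtained from the same two bounds and the identity
$$\mathbb E|\widehat L_n(h)-L_n(h)|=2\,\mathbb E[L_n(h)-\widehat L_n(h)]_++\mathbb EL_{n-1}(h)-\mathbb EL_n(h).\qquad\square$$

## F Proof of Proposition 4

*Proof of (a).* Use the distribution of Appendix D.1 with $M=1$, so that $w=1/13$. Since $K$ has compact support, we can choose $\Lambda$ with $\kappa(\Lambda/h_1)=0$, independently of $n$.

By the strong law of large numbers, the counts are eventually within 10% of their means. As $n$ grows, $S_1$ is a lazy simple symmetric random walk, so it vanishes infinitely often. Thus $\mathcal E_n$ occurs infinitely often almost surely, and Lemma D.1 applies. $\square$

*Proof of (b).* Let $\kappa(r)=e^{-r^2}$ and work on a coordinate axis. For $a\in(0,10^{-3}]$, to be chosen below, let $P_n$ consist of:

- an atom at $0$ with mass $0.35$ and label $+1$;
- an atom at $a$ with mass $0.25$ and label $-1$;
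- an atom at $1$ with mass $0.2$ and label $-1$;
- mass $0.2$ spread uniformly on $U=[10,10.1]$, where the label is $+1$ with probability $3/4$.

Then $L^*=0.05$. Let $\mu$ be the law of $X$, and put $V_h(x)=\sum_jY_jK_h(x,X_j)$. Let $\mathcal G$ be the event that the frequencies of the three atoms, and of the two labels on $U$, are within $10^{-3}$ of their means. Its probability does not depend on $a$ and tends to one.

*Choice of $a$.* For $x\in U$, let $d_1\le d_2$ be the two smallest distances from $x$ to observations in $U$. Let $\Gamma$ be the set of $x\in U$ whose nearest observation has label $-1$ and for which $d_2^2-d_1^2\ge h_0^2\log n$. Take $\Gamma$ empty if $U$ contains fewer than two observations.

As $h_0\downarrow0$, $\mathbb E\mu(\Gamma)$ tends to $0.05$ times the probability that $U$ contains at least two observations. For large $n$ we can thus fix $h_0\le1$, independently of $a$, with $\mathbb E\mu(\Gamma)\ge0.045$. For $h\le h_0$, the nearest observation outweighs all others together on $\Gamma$. Hence
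$$L_n(h)\ge L^*+\mu(\Gamma)/2\qquad(h\le h_0).\tag{13}$$
Set $a=\min\{10^{-3},h_0/(2n)\}$.

*An optimal bandwidth.* On $\mathcal G$, direct substitution gives
$$V_1(0),V_1(a)>0.02n,\qquad V_2(a)<0.$$
For $h\in[1,2]$, it also gives $V_h(1)<-0.1n$ and $V_h>0.09n$ on $U$. In particular, $\widehat L_n(1)\le0.302$ for large $n$.

By continuity, $V_{h^*}(a)=0$ for some $h^*\in(1,2)$. Consider the difference $V_{h^*}(0)-V_{h^*}(a)$. The atoms at $0$ and $a$ contribute nonnegatively to it. The atom at $1$ contributes at least $0.05na$, while $U$ contributes at most $10^{-6}na$ in absolute value. Therefore $V_{h^*}(0)>0$, and $L_n(h^*)=L^*$.

*The selected bandwidth.* For $h\ge h_0$, the bound $|\kappa'|\le1$ gives $|V_h(0)-V_h(a)|\le1/2$. If $g_{n,h}$ is correct at both $0$ and $a$, then both votes lie in $[-1/2,1/2]$. Every observation at these two atoms is then misclassified after deletion. On $\mathcal G$, this gives
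$$\widehat L_n(h)\ge0.598>\widehat L_n(1).\tag{14}$$
Taking $h=h^*$ shows that $\widehat L_n(h^*)-L_n(h^*)>1/2$ on $\mathcal G$.

Inequality (14) also shows that on $\mathcal G$ either $H<h_0$, or $g_{n,H}$ misclassifies an atom of mass at least $0.25$. By (13), in both cases $L_n(H)-L^*\ge\mu(\Gamma)/2$. Since $\inf_hL_n(h)=L^*$ on $\mathcal G$,
$$\mathbb E\Big[L_n(H)-\inf_hL_n(h)\Big]\ge0.0225-o(1)\ge\frac1{50}$$
for all large $n$. $\square$
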